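# Generalised weakened fictitious play with a memory kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised weakened fictitious play [Leslie, D.S., Collins, E.J., 2006. *Games Econ. Behav.* 56, 285–298] forgets all past observations at the same rate. We let the weight of an observation be given by an arbitrary probability density of its age, common to all players, and characterise exactly the resulting limit sets in finite games. The theorem of Leslie and Collins follows from the exponential case. For kernels with three integrable derivatives we introduce an index $\kappa$, the value of a linear programme. If $\kappa>0$, beliefs converge to the set of Nash equilibria in every two-player zero-sum game; if $\kappa<0$, they can cycle in some such game. Moreover, $\kappa>0$ is necessary and sufficient for convergence in all these games to hold throughout a neighbourhood of the kernel. Among kernels, possibly unbounded, that are not a positive constant on any interval, convergence in all potential games is equivalent to monotonicity. Finally, weakened fictitious play with weights proportional to $(\text{age})^{-\rho}$, $\rho<1$, converges in all zero-sum games, or in all potential games, exactly when $\rho\ge0$.

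*JEL classification:* C72; D83

*Keywords:* Fictitious play; Memory; Volterra inclusion; Zero-sum games; Potential games

## 1. Introduction

The fictitious play process of Brown (1951) converges in zero-sum games (Robinson, 1951) and in potential games (Monderer and Shapley, 1996). Building on Van der Genugten (2000) and Benaïm et al. (2005), Leslie and Collins (2006) showed that these conclusions survive vanishing mistakes, perturbations and general step sizes. Their main theorem says that the limit set of such a process is internally chain-recurrent for the best response differential inclusion.

Later work has allowed distributed and asynchronous updating (Swenson et al., 2017) and player-dependent step sizes (Sayin and Cetiner, 2021), and has described the occupation measures of such processes (Bianchi and Rios-Zertuche, 2021). All of it retains one structural assumption: the new belief is an average of the old belief and the new observation. Every past observation therefore loses the same fraction of its weight at each step. This excludes power-law forgetting and sliding windows, for example.

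In this paper we remove that assumption. Observations are weighted by a probability density $k$ of their age, measured on a clock whose steps tend to zero, and the model of Leslie and Collins corresponds to $k(s)=e^{-s}$. Theorem 4 extends their theorem to every kernel and adds a converse, so that its conclusion cannot be improved.

We then ask which kernels lead to equilibrium. Our principal result, Theorem 11, concerns zero-sum games and kernels with three integrable derivatives. Convergence holds in all these games, robustly to small changes of the kernel, if and only if
$$k''+k*q\ge0\quad\text{for some finite even signed measure $q$ of negative total mass.}$$
Kernels with positive second derivative pass this test, while Gaussian forgetting can produce cycles. Log-convex kernels, which may be unbounded, are treated separately. For potential games the condition is instead that $k$ be nonincreasing, provided it has no plateau (Theorem 14). To our knowledge, these characterisations are new.

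Several of the ideas have precedents. The duality gap was used as a Lyapunov function by Hofbauer (1995) and Harris (1998), and convex kernels give Lyapunov functionals in Levin and Nohel (1964). Our comparison of present play with play at other times is the idea behind the multipliers of O'Shea (1967) and Zames and Falb (1968). Kharitenko and Scherer (2022) used duality to show that the multiplier test is exact for slope-restricted feedback in arbitrary dimension. Here the feedback is a discontinuous best response, and a counterexample must be a finite game of a prescribed class. The treatment of unbounded kernels in potential games borrows the stratification idea of Bolte et al. (2007).

Our negative results concern weakened processes, which may use mixed actions and make vanishing mistakes. Leslie and Collins also prove convergence in generic $2\times m$ games, and we do not extend that conclusion to other kernels.

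Section 2 fixes notation, and Section 3 introduces the model and describes its limit sets. Zero-sum and potential games are treated in Sections 4 and 5, and Section 6 contains examples.

## 2. Preliminaries

Consider a finite $N$-player game with action sets $A^i$, mixed strategy sets $\Delta^i$ and multilinear rewards $r^i$. Let $\Delta=\times_i\Delta^i$, and let $\mathcal N$ be the set of Nash equilibria. Write
$$b_\epsilon(\pi)=\{y\in\Delta:\ r^i(y^i,\pi^{-i})\ge r^i(a,\pi^{-i})-\epsilon\ \text{ for all } i \text{ and } a\in A^i\},\qquad b=b_0 .$$
For a function or measure $f$ on $\mathbb R$, we write $\check f$ for its reflection, $Df$ for its distributional derivative, and $\hat f(\omega)=\int e^{-i\omega s}f(ds)$. The unit mass at zero is $\delta_0$.

**Definition 1.** A nonempty compact invariant set $\Lambda$ of a flow $\Theta$ on a metric space is *internally chain-transitive* if, for all $y,z\in\Lambda$ and $\epsilon,T>0$, there are points $y=y_0,\dots,y_n=z$ in $\Lambda$, $n\ge1$, and times $T_l\ge T$ with $d(\Theta_{T_l}y_l,y_{l+1})<\epsilon$ for $l<n$.

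Such sets are connected, and the $\omega$-limit set of a precompact orbit is internally chain-transitive (see Benaïm, 1999, Section 5). The result to be extended is the following.

**Theorem 2** (Leslie and Collins, 2006). *Let $\sigma_n\in\Delta$ satisfy*
$$\sigma_{n+1}\in(1-\alpha_{n+1})\sigma_n+\alpha_{n+1}\big(b_{\epsilon_n}(\sigma_n)+M_{n+1}\big),\tag{1}$$
*where $\alpha_n,\epsilon_n\ge0$ tend to zero, $\sum\alpha_n=\infty$, and for every $T>0$*
$$\lim_{m\to\infty}\sup_n\Big\{\Big\|\sum_{j=m+1}^n\alpha_jM_j\Big\|:\sum_{j=m+1}^n\alpha_j\le T\Big\}=0 .$$
*Then the limit set of $\{\sigma_n\}$ is a connected internally chain-recurrent set of $\dot x\in b(x)-x$.*

## 3. Fictitious play with a memory kernel

A *kernel* is a probability density $k$ on $(0,\infty)$, extended by zero to negative arguments. A *clock* is a sequence $0=t_0\le t_1\le\cdots$ with $t_n\to\infty$ and $t_n-t_{n-1}\to0$.

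**Definition 3.** A *$k$-process* is a sequence $\sigma_n\in\Delta$ such that, for some clock and some $\epsilon_n\to0$ and $e_n\to0$,
$$\sigma_n=\sum_{j=1}^nw_{n,j}\beta_j+e_n,\qquad \beta_{n+1}\in b_{\epsilon_n}(\sigma_n),\qquad w_{n,j}=\int_{t_{j-1}}^{t_j}k(t_n-u)\,du .$$

Every process (1) is a $k$-process for $k(s)=e^{-s}$. Indeed, discard finitely many terms so that $\alpha_n<1$, and put $t_n-t_{n-1}=-\log(1-\alpha_n)$. Then $e_n$ is bounded and $e_{n+1}=(1-\alpha_{n+1})e_n+\alpha_{n+1}M_{n+1}$. Summation by parts gives
$$\|e_n\|\le e^{-(t_n-t_m)}\|e_m\|+2\max_{m<l\le n}\Big\|\sum_{j=m+1}^l\alpha_jM_j\Big\| .$$
Choose $m$ with $t_n-t_m\in[T,T+1]$. Letting $n\to\infty$ and then $T\to\infty$ shows that $e_n\to0$.

For a general kernel the differential inclusion is replaced by
$$\beta(t)\in b\big((k*\beta)(t)\big)\quad\text{for a.e. }t\in\mathbb R.\tag{2}$$
Let $\mathcal U$ be the set of measurable $\beta:\mathbb R\to\Delta$, with the weak* topology of $L^\infty$. It is compact and metrisable, and the shifts $\Theta_t\beta=\beta(t+\cdot)$ form a continuous flow on it. The functions $k*\beta$ share a modulus of continuity, so convergence in $\mathcal U$ implies their locally uniform convergence. Let $\mathcal S\subset\mathcal U$ be the set of solutions of (2), and put $\xi(\beta)=(k*\beta)(0)$.

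**Theorem 4.** *Fix a game, a kernel and a clock. A set $L\subset\Delta$ is the limit set of a $k$-process on this clock if and only if $L=\xi(\Lambda)$ for some internally chain-transitive set $\Lambda\subset\mathcal S$ of the shift flow.*

**Proof.** Given a process, let $\beta=\beta_j$ on $(t_{j-1},t_j]$, extend $\beta$ arbitrarily to negative times, and put $x=k*\beta$. Then $x(t)-\sigma_n\to0$ uniformly for $t\in[t_n,t_{n+1}]$. Hence $L=\xi(\omega(\beta))$, and
$$\beta(t)\in b_{\epsilon(t)}(x(t))\ \text{ a.e., where }\epsilon(t)\to0\text{ as }t\to\infty.\tag{3}$$
Integrate the inequalities in (3) against translates of a nonnegative compactly supported test function. They pass to the limit along any convergent sequence $\Theta_{s_l}\beta$ with $s_l\to\infty$, because they are linear in $\beta$ and the translates of $x$ converge locally uniformly. Thus the internally chain-transitive set $\omega(\beta)$ lies in $\mathcal S$.

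For the converse we concatenate chains, in the manner of Bowen (1975). Choose $\gamma_l\in\Lambda$ and $T_l\to\infty$ such that $d(\Theta_{T_l}\gamma_l,\gamma_{l+1})\to0$ and every tail of $\{\gamma_l\}$ is dense in $\Lambda$. With $S_l=T_1+\dots+T_{l-1}$, take $\beta\in\mathcal U$ such that $\beta(S_l+s)=\gamma_l(s)$ for $0\le s<T_l$. Then
$$\sup_{0\le s\le T_l}d(\Theta_{S_l+s}\beta,\Theta_s\gamma_l)\to0 .$$
To see this, test the difference against a compactly supported function. For large $l$, the result involves only $\Theta_{T_{l-1}}\gamma_{l-1}-\gamma_l$ and $\gamma_{l+1}-\Theta_{T_l}\gamma_l$, tested against members of a fixed compact subset of $L^1$. It therefore tends to zero uniformly. Consequently $\omega(\beta)=\Lambda$, and (3) holds for $x=k*\beta$.

Put $\sigma_n=x(t_n)$, and let $\beta_j$ be the average of $\beta$ over $(t_{j-1},t_j]$, or any element of $b(\sigma_{j-1})$ if this interval is empty. The sets $b_\epsilon(\sigma)$ are convex, so $\beta_{n+1}\in b_{\epsilon_n}(\sigma_n)$ with $\epsilon_n\to0$. Replacing $\beta$ by these averages changes $(k*\beta)(t_n)$ by $o(1)$: this is clear for continuous compactly supported $k$, and follows in general by approximation in $L^1$. Hence $e_n\to0$, and the limit set is $\xi(\Lambda)$. $\square$

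If $k(s)=e^{-s}$, then $x=k*\beta$ satisfies $\dot x=\beta-x$. The uniformly continuous map $\xi$ sends chains in $\Lambda$ to chains of best response trajectories in $L$, and Theorem 2 follows.

Say that $k$ *converges* in a game if every $k$-process converges to the set $\mathcal N$. Say that $k$ *cycles* in a game if (2) has a periodic solution for which $k*\beta$ never meets $\mathcal N$.

**Corollary 5.** *If $k*\beta$ takes values in $\mathcal N$ for every $\beta\in\mathcal S$, then $k$ converges. If $k$ cycles, then on every clock there is a $k$-process with no limit point in $\mathcal N$.*

**Proof.** Apply Theorem 4, noting that a periodic orbit is internally chain-transitive. $\square$

We shall construct cycles from games on a circle $\mathbb T=\mathbb R/T\mathbb Z$. A *circular game* is a smooth function $G:\mathbb T^N\to\mathbb R$ that is symmetric in its last $N-1$ arguments and invariant under common rotations. It gives the reward of a player who chooses the first argument when the opponents choose the others. Its *profile* is
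$$H_G(s)=\int G(-s,-u_2,\dots,-u_N)\prod_{l=2}^Nk(u_l)\,du_l .$$
If everyone plays $t$ at time $t$, this is the current expected reward of the action played $s$ time units ago. Call a function $H$ on $\mathbb T$ *peaked* if $H''(0)<0$ and $H(s)<H(0)$ for $s\ne0$.

**Lemma 6.** *Suppose that $H_{G_0}$ is peaked and $H_{G_1}'(0)\ne0$. If $h=T/n$ with $n$ a large integer, then for some $\lambda$ the kernel $k$ cycles in the finite game obtained by restricting $G_0+\lambda G_1$ to the grid $h\mathbb Z$.*

**Proof.** Normalise $H_{G_1}'(0)=1$, and let $H_\lambda$ be the profile of $G_0+\lambda G_1$. Take a measurable $p:[0,h)\to[0,1]$. At time $jh+t$, with $0\le t<h$, let each player choose $(j+1)h$ with probability $p(t)$ and $jh$ otherwise. Let $U(\theta,t)$ be the reward of $\theta\in\mathbb T$ against the resulting beliefs at time $t$.

The action played at time $u$ lies within $h$ of $u$. Therefore
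$$U(\theta,t)=H_\lambda(t-\theta)+E(\theta,t),\qquad E(\theta,t)=\int e(\theta,u)\prod_{l=2}^Nk(t-u_l)\,du_l,$$
where $e$ and its first two $\theta$-derivatives are $O(h)$. So $E$ is $O(h)$ in $C^2$ as a function of $\theta$. By continuity of translation in $L^1$, also $\partial_\theta E(\theta,t)-\partial_\theta E(\theta,0)=o(h)$ for $t\in[0,h]$. These estimates are uniform in $p$ and $|\lambda|\le1$.

Put $J(t)=U(h,t)-U(0,t)$, so that $J(h/2)=-h\lambda+O(h^2)$. For a large constant $C$, the sign of $J(h/2)$ is opposite to that of $\lambda$ when $\lambda=\pm Ch$. Map $(p,\lambda)$, with $|\lambda|\le Ch$, to the set of pairs $(\tilde p,\tilde\lambda)$ in the same domain that maximise
$$\int_0^h\tilde pJ+\tilde\lambda J(h/2).$$
With the weak* topology on $p$, the domain is compact and convex, and $J\in C[0,h]$ depends continuously on $(p,\lambda)$. The Kakutani–Fan–Glicksberg theorem gives a fixed point. There $J(h/2)=0$, by the choice of $C$, and for a.e. $t$ the mixture $p(t)$ is optimal between the actions $0$ and $h$.

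It remains to exclude the other actions for $t\in[0,h]$. Since $\lambda=O(h)$, the function $U(\cdot,t)$ is within $O(h)$ of $H_0(-\,\cdot)$ in $C^2$. Its grid maximisers thus lie in a fixed neighbourhood of zero on which it is strictly concave. With $c=-H_0''(0)>0$ and some number $a$,
$$\partial_\theta U(\theta,t)=a+c(t-\theta)+o(h)\qquad(-h\le\theta\le2h,\ 0\le t\le h).$$
The equation $J(h/2)=0$ forces $a=o(h)$. Integration gives $U(2h,t)<U(h,t)$ and $U(-h,t)<U(0,t)$, so only $0$ and $h$ can be best responses. By rotation invariance, (2) holds on all of $\mathbb R$.

The beliefs give these two actions total weight at most $\int_{[-2h,2h]+T\mathbb Z}k$, which tends to zero with $h$. They are therefore never an equilibrium. $\square$

## 4. Zero-sum games

In this section all games have two players and are zero-sum.

**Definition 7.** A kernel is *regular* if it belongs to $W^{3,1}(0,\infty)$, that is, if it has three integrable weak derivatives on $(0,\infty)$. Neighbourhoods refer to the norm of this space. The derivatives $k',k''$ are extended by zero to negative arguments, and values at zero are right limits. A finite even signed measure $q$ is *admissible* if
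$$k''+k*q\ge0\quad\text{a.e. on }\mathbb R .$$
The *index* of $k$ is $\kappa(k)=\sup\{-q(\mathbb R):q\text{ admissible}\}$, with $\sup\emptyset=-\infty$.

For $k(s)=e^{-s}$ the measure $-\delta_0$ is admissible. In general, integration gives $\kappa(k)\le-k'(0)$. Since $k\ge0$, it follows that $\kappa(k)>0$ implies $k(0)>0$. The next lemma repairs small violations of admissibility.

**Lemma 8.** *Let $k$ be regular with $k(0)>0$. For every integrable $f$ of bounded variation on $\mathbb R$ there is an even measure $\mu\ge0$ with*
$$|f|\le k*\mu\ \text{ a.e.},\qquad\mu(\mathbb R)\le C(\|f\|_1+\operatorname{Var}f).$$
*The constant $C$ is uniform over a neighbourhood of $k$.*

**Proof.** Choose $a>0$ with $k>k(0)/2$ on $[0,a]$. For a.e. $t$ we have $|f(t)|\le a^{-1}\int_{t-a}^t|f|+|Df|([t-a,t])$. Take the sum of $2k(0)^{-1}(a^{-1}|f|\,ds+|Df|)$ and its reflection. $\square$

A smooth odd periodic function $g$ defines a symmetric zero-sum circular game $g(\theta_1-\theta_2)$, with profile
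$$H_g(s)=\int g(u-s)k(u)\,du .$$
We use this formula for nonperiodic $g$ as well. Let $\mathcal G$ be the space of smooth odd functions that are integrable together with all their derivatives. For $g\in\mathcal G$, all derivatives of $H_g$ are integrable. Hence the periodisation $\sum_ng(\cdot+nT)$ has a profile that differs from $H_g$ by $o(1)$ in $C^2[-T/2,T/2]$ as $T\to\infty$.

Since $k$ is not constant on $(0,\infty)$, we can fix $g_1\in\mathcal G$ with $H_{g_1}'(0)=-\int g_1'k\ne0$. For large $T$, its periodisation serves as $G_1$ in Lemma 6. To obtain a cycle it is therefore enough to find a peaked profile with a large period.

**Lemma 9.** *Suppose that a kernel $k$ is $C^1$ on some interval $(0,a)$, with $k(0+)=0$ and $\liminf_{s\downarrow0}k'(s)\ge0$. Then $k$ cycles in some symmetric zero-sum game. This applies to every regular kernel with $k(0)=0$.*

**Proof.** Let $\tilde k(z)=\int e^{-zs}k(s)\,ds$, and put
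$$f(\tau)=\frac{2e^{-\eta\tau}}{\tilde k(\eta)}-\frac{e^{-2\eta\tau}}{\tilde k(2\eta)},\qquad g(\tau)=\operatorname{sign}(\tau)f(|\tau|).$$
Then
$$H_g(s)=1-(e^{\eta s}-1)^2-\int_0^{\max(s,0)}\big(f(s-u)+f(u-s)\big)k(u)\,du .$$
Choose $L$ with $\int_L^\infty k<1/2$. For small $\eta>0$ we have $f>0$ on $[-L,\infty)$ and $f<3/2$ on $[0,\infty)$. Thus $H_g(s)\le1-(e^{\eta s}-1)^2$ for $s\le L$, and $H_g(s)<3/4$ for $s\ge L$.

Differentiation shows that $H_g$ is $C^1$ near zero, that $H_g'(0)=0$, and that $H_g''\le-\eta^2$ on a punctured neighbourhood of zero. Mollify $g$ with a narrow even mollifier and periodise it with a large period. The resulting profile is uniformly close to $H_g$ on $[-T/2,T/2]$, has second derivative at most $-\eta^2/2$ on a fixed neighbourhood of zero, and has arbitrarily small derivative at zero. Subtracting a small multiple of the periodisation of $g_1$ makes it peaked. $\square$

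For regular kernels we need one identity. If $g$ is smooth, odd and bounded with bounded derivatives, then
$$\tau\mapsto\int k(s)H_g(s+\tau)\,ds=\iint k(s)k(u)g(u-s-\tau)\,du\,ds\quad\text{is odd}.\tag{4}$$
Hence $\int kH_g''=0$, and two integrations by parts give
$$k(0)H_g'(0)=\int k''(s)\big(H_g(s)-H_g(0)\big)\,ds .\tag{5}$$

**Lemma 10.** *Suppose that a regular kernel $k$ cycles in no symmetric zero-sum game. Then $k(0)>0$ and $\kappa(k)\ge0$. Moreover, there is a finite signed measure $\zeta$ on $[0,\infty)$ with $(1+i\omega)\hat k\hat\zeta=1$.*

**Proof.** Lemma 9 gives $k(0)>0$.

*Step 1: the quantity $\int k''(1-H_g)$ does not take both signs on $\{g\in\mathcal G:\sup H_g<1\}$.* Suppose that it does. Periodising with a large fixed $T$, we obtain periodic profiles $H_0,H_1$ with maxima below one for which the signs are opposite. Put $H_\lambda=(1-\lambda)H_0+\lambda H_1$ for $\lambda\in[0,1]$.

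Let $\phi\ge0$ be smooth, even and supported in $[-1,1]$, with unique maximum $\phi(0)=1$ and $\phi''(0)<0$. Let $\Phi$ be the periodisation of $\phi(\cdot/\eta)$. The odd function $-\Phi'/k(0)$ has profile
$$B(s)=\Phi(s)+k(0)^{-1}\int\Phi(u-s)k'(u)\,du .$$
As $\sum_n|k'(\cdot+nT)|$ is bounded, the $j$th derivative of the last term is $O(\eta^{1-j})$.

Consider the profile $H=H_\lambda+(1-H_\lambda(0))B$. By (5),
$$k(0)H'(0)\to-\int k''(1-H_\lambda)\qquad(\eta\to0).$$
For small $\eta$ we can therefore choose $\lambda$ with $H'(0)=0$. On $[-1,1]$, the function $z\mapsto H(\eta z)$ is within $O(\eta)$ of $H_\lambda(0)+(1-H_\lambda(0))\phi(z)$ in $C^2$. For $\eta\le|s|\le T/2$ we have $H(s)\le\max H_\lambda+O(\eta)$. Both estimates are uniform in $\lambda$, so $H$ is peaked. Lemma 6 gives a contradiction.

*Step 2: duality.* By Step 1 there is $d\in\{-1,1\}$ such that $d\int k''(1-H_g)\ge0$ whenever $\sup H_g<1$. Put $m=d\int k''$. Taking $g=0$ shows that $m\ge0$, and scaling gives
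$$d\int k''H_g\le m\sup H_g\qquad(g\in\mathcal G).$$
The Hahn–Banach and Riesz theorems on $C_0(\mathbb R)$ yield a measure $\nu\ge0$ with
$$\nu(\mathbb R)\le m,\qquad\int H_g\,d\nu=d\int k''H_g\quad(g\in\mathcal G).\tag{6}$$
Now $H_g(0)=\int gk$ and $H_g'(0)=\int gk'$. By (5) and (6), the integrable function
$$y(\tau)=\int k(\tau+s)\,\nu(ds)-mk(\tau)-d\,k(0)k'(\tau)$$
annihilates $\mathcal G$, and so is even. It is nonnegative for $\tau<0$, hence almost everywhere. Since $\int y=\nu(\mathbb R)-m+d\,k(0)^2$, we conclude that $d=1$ and $\int y\le k(0)^2$.

Taking Fourier transforms,
$$\hat k(\omega)\big(m-\overline{\hat\nu(\omega)}+i\omega k(0)\big)=k(0)^2-\hat y(\omega).$$
The right side is real and strictly positive for $\omega\ne0$, and the bracket has nonnegative real part. Together with $\hat k(0)=1$, this shows that $\hat k\ne0$ and $\operatorname{Re}\hat k\ge0$ on $\mathbb R$. By the minimum principle, $\operatorname{Re}\tilde k(z)>0$ for $\operatorname{Re}z>0$.

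The Paley–Wiener theorem states that if $a\ne0$, $f\in L^1(0,\infty)$ and $a+\tilde f(z)\ne0$ for $\operatorname{Re}z\ge0$, then $1/(a+\tilde f)$ is the Laplace transform of a finite measure on $[0,\infty)$ (Gripenberg et al., 1990, Chapter 2). For $a=k(0)$ and $f=k+k'$ we have $a+\tilde f=(1+z)\tilde k$, and this gives $\zeta$.

*Step 3: an admissible measure.* Let $\lambda=k''(0)/k(0)$ and $f=k''-\lambda k$. Then $f$ has no jump at zero, so $f\in W^{1,1}(\mathbb R)$. Put $\mu=\nu-k''\,ds$. By (6), $k*\check\mu$ is even, so $\hat\mu/\hat k$ is real.

For an even mollifier $\phi_\eta\ge0$, define
$$q_\eta=(\mu+\lambda k)*\zeta*(\phi_\eta+\phi_\eta').$$
This real integrable function has the real Fourier transform $(\hat\mu/\hat k+\lambda)\hat\phi_\eta$, so it is even. Furthermore,
$$k''+k*(q_\eta-\lambda\delta_0)=f+(\nu-f)*\phi_\eta\ge f-f*\phi_\eta .$$
The mass of $q_\eta-\lambda\delta_0$ is $\nu(\mathbb R)-m\le0$, and $f-f*\phi_\eta\to0$ in $W^{1,1}$. By Lemma 8, adding a measure of arbitrarily small mass makes it admissible. Thus $\kappa(k)\ge0$. $\square$

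We can now prove the principal result.

**Theorem 11.** *Let $k$ be a regular kernel.*

*(a) If $\kappa(k)>0$, then $k$ converges in every zero-sum game.*

*(b) If $\kappa(k)<0$, then $k$ cycles in some symmetric zero-sum game.*

*(c) All regular kernels in some neighbourhood of $k$ converge in every zero-sum game if and only if $\kappa(k)>0$.*

**Proof.** (a) The bilinear form $[y,x]=r^1(y^1,x^2)-r^1(x^1,y^2)$ is antisymmetric. The duality gap $V(x)=\max_{y\in\Delta}[y,x]$ is nonnegative and vanishes exactly on $\mathcal N$, and the set of maximisers is $b(x)$. Antisymmetry gives
$$-V(y)\le[y,x]\le V(x)\qquad(x,y\in\Delta).\tag{7}$$
Take $\beta\in\mathcal S$, and put
$$x=k*\beta,\qquad v(t)=V(x(t)),\qquad R(t,s)=v(t)-[\beta(t-s),x(t)]\ge0 .$$
By Corollary 5 it suffices to show that $v=0$. For every finite signed measure $\mu$,
$$\int(k*\mu)(s)R(t,s)\,ds=\int\big(v(t)-[x(t-\tau),x(t)]\big)\,\mu(d\tau).\tag{8}$$

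The functions $x$, $v$ and $z=k'*\beta$ are Lipschitz, with $\dot x=k(0)\beta+z$ and $\dot z=k'(0)\beta+k''*\beta$ a.e. For a.e. $t$, the nonnegative function $v(\cdot)-[\beta(t),x(\cdot)]$ vanishes at $t$, and hence $\dot v=[\beta,\dot x]$. Define
$$W(t)=k(0)v(t)+[z(t),x(t)]=-\int k'(s)R(t,s)\,ds .$$
Then, almost everywhere,
$$\dot W=[\dot x,\dot x]+[\dot z,x]=-\int k''(s)R(t,s)\,ds .$$
Choose an admissible $q$ with $q(\mathbb R)=-c<0$. Since $\int(k''+k*q)R\,ds\ge0$, equation (8) gives
$$c\,v(t)\le-\dot W(t)-\int[x(t-\tau),x(t)]\,q(d\tau).\tag{9}$$

For $\theta>0$ let $w(t)=e^{-\theta|t-a|}$, and put $Z=\sup_{a\in\mathbb R}\int wv<\infty$. We integrate (9) against $w$. By Lemma 8, $|k'|\le k*\mu$ for a finite measure $\mu\ge0$. Then (7) and (8) give $|W(t)|\le\int(v(t)+v(t-\tau))\,\mu(d\tau)$, so
$$\Big|\int w\dot W\Big|\le\theta\int w|W|\le2\theta\mu(\mathbb R)Z .$$
Next, let $I(\tau)=\int w(t)[x(t-\tau),x(t)]\,dt$. By antisymmetry,
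$$I(\tau)+I(-\tau)=\int\big(w(t)-w(t-\tau)\big)[x(t-\tau),x(t)]\,dt .$$
We have $|w(t)-w(t-\tau)|\le\min(1,\theta|\tau|)(w(t)+w(t-\tau))$. With (7), this gives $|I(\tau)+I(-\tau)|\le4Z\min(1,\theta|\tau|)$. As $q$ is even, taking the supremum over $a$ yields
$$cZ\le2Z\Big(\theta\mu(\mathbb R)+\int\min(1,\theta|\tau|)\,|q|(d\tau)\Big).$$
The bracket tends to zero with $\theta$. Hence $Z=0$ for small $\theta$, and $v=0$.

(b) This follows from Lemma 10.

(c) Suppose that $q$ is admissible for $k$ and has negative mass. For a nearby regular kernel $l$,
$$l''+l*q\ge(l-k)''+(l-k)*q ,$$
and the right side has small $L^1$ norm and small variation. Lemma 8 gives $\kappa(l)>0$, so (a) applies to $l$.

Conversely, suppose that all regular kernels near $k$ converge in every zero-sum game. Lemma 10 then applies to each of them. We construct two even measures and combine them.

For the first, fix $\lambda>0$ with $\lambda k(0)+k'(0)>0$. Put $p=\delta_0+\eta e^{-\lambda s}\mathbf 1_{s>0}\,ds$ and $l=k*p$. After normalisation, which does not affect admissibility, $l$ is a regular kernel that tends to $k$ as $\eta\to0$. Fix $\eta>0$ small enough that its index is nonnegative. For $q$ admissible for $l$, set
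$$q_1=D^2(p*\check p-\delta_0)+p*\check p*q .$$
Since $p*\check p-\delta_0$ is a multiple of $e^{-\lambda|s|}$, this is a finite even measure of mass $p(\mathbb R)^2q(\mathbb R)$. Convolve the inequality $l''+l*q\ge0$ with $\check p$, using $l''=D^2l-l(0)D\delta_0-l'(0)\delta_0$. Away from zero we obtain
$$k''+k*q_1\ge c\,e^{\lambda s}\mathbf 1_{s<0},\qquad c=\eta\big(\lambda l(0)+l'(0)\big).\tag{10}$$
Here $c>0$, because $l(0)=k(0)$ and $l'(0)=k'(0)+\eta k(0)$. The constant $c$ does not depend on $q$, and $q_1(\mathbb R)$ can be made smaller than any given positive number.

For the second, take $\zeta$ from Lemma 10 and put $j=-\zeta*(k'+k''+k'(0)\delta_0)$. This measure is supported on $[0,\infty)$, and $\hat j=k(0)/\hat k-i\omega$. The equation $k(0)\zeta+(k+k')*\zeta=\delta_0$ shows that $\zeta$, and hence $j$, is a multiple of $\delta_0$ plus an integrable function of bounded variation. Therefore
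$$q_2=D(j-\check j)-j*\check j$$
is a finite even measure. Its Fourier transform is $\omega^2-k(0)^2/|\hat k|^2$, so its mass is $-k(0)^2$. The function $F=k''+k*q_2$ is integrable and of bounded variation, and its Fourier transform is $-k'(0)-k(0)\overline{\hat j}$. Thus $F$ vanishes a.e. on $(0,\infty)$.

By Lemma 8, for large $L$ there is an even $\mu\ge0$ of mass less than $k(0)^2/2$ with $F+k*\mu\ge0$ outside $[-L,0]$. By (10), the measure
$$(1-\epsilon)q_1+\epsilon(q_2+\mu)$$
is admissible for some $\epsilon\in(0,1)$ that does not depend on $q$. Its mass is at most $(1-\epsilon)q_1(\mathbb R)-\epsilon k(0)^2/2$, which is negative for a suitable $q$. Hence $\kappa(k)>0$. $\square$

The theorem does not decide whether a kernel with $\kappa(k)=0$ itself converges, but it shows that arbitrarily close kernels fail. We end the section with a result that needs no regularity at zero.

**Proposition 12.** *Every positive log-convex kernel, bounded or not, converges in every zero-sum game.*

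**Proof.** Such a kernel is continuous and nonincreasing, and $k(s)/k(s+a)$ is nonincreasing in $s$ for each $a>0$. For positive integrable kernels with these properties, Miller (1968) proved that the solution $p_\lambda$ of $p_\lambda+\lambda k*p_\lambda=\lambda k$ on $(0,\infty)$ is nonnegative for every $\lambda>0$. Its mass is $\lambda/(1+\lambda)$, and $\tilde p_\lambda(1)\to1$ as $\lambda\to\infty$. So $p_\lambda$ is an approximate identity.

Use the notation of Theorem 11(a). We have $\lambda(x-p_\lambda*x)=p_\lambda*\beta$. Applying $[\beta(t),\cdot\,]$ and using $[\beta(t),x(t-s)]\le v(t-s)$ gives
$$\lambda(v-p_\lambda*v)\le[\beta,p_\lambda*\beta-\beta]\quad\text{a.e.}$$
Convolution with $k$ turns the left side into $p_\lambda*v$, which tends to $v$. The right side is bounded and tends to zero in $L^1_{\rm loc}$, so its convolution with $k$ tends to zero. Thus $v=0$, and Corollary 5 applies. $\square$

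## 5. Potential games

Let $P$ be the multilinear extension of a potential. A *plateau* of $k$ is an interval on which $k$ is a.e. equal to a positive constant. If $k$ is unbounded, then $k*\beta$ need not be absolutely continuous, and we cannot simply differentiate $P$ along it. The proof below uses only the regularity of the coordinates that are not currently best responses.

**Lemma 13.** *The set $P(\mathcal N)$ is countable. If $k$ is nonincreasing with no plateau, $\beta\in\mathcal S$ and $x=k*\beta$, then $P(x(\cdot))$ is nondecreasing, and it is strictly increasing near every $t$ with $x(t)\notin\mathcal N$.*

**Proof.** Index the actions of all players by $j$, and let $\ell_j(x)\ge0$ be the loss from playing $j$ instead of a best response to $x$. For a set $J$ of actions, put
$$C_J=\{x\in\Delta:\ell_j(x)>0\iff j\in J\},\qquad x_J=(x_j)_{j\in J}.$$
For $x\in C_J$ and $z$ tangent to $\Delta$, we have $dP_x(z)=-\sum_{j\in J}\ell_j(x)z_j$.

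A semialgebraic set can be partitioned into finitely many embedded $C^1$ manifolds on each of which a given linear map has constant rank (see van den Dries and Miller, 1996, Section 4). Apply this to $C_J$ and $x\mapsto x_J$. By the constant rank theorem, $C_J$ is covered by countably many charts $S$, with coordinates $(a,a')$ in a box, such that $x_J=\iota(a)$ for an embedding $\iota$.

The formula for $dP$ shows that, on $S$, the potential depends only on $a$. Since $x_J=0$ at an equilibrium in $C_J$, the potential is constant on $S\cap\mathcal N$. This proves the first claim. Also, as $y\to x$ within $S$,
$$P(y)-P(x)=-\sum_{j\in J}\ell_j(x)(y_j-x_j)+o(\|y_J-x_J\|).$$

If $\ell_j(x(t))>0$, then $\beta_j=0$ a.e. on some interval $(t-2h,t+2h)$. For $|t'-t|<h$,
$$x_j(t')=\int_{-\infty}^{t-2h}k(t'-u)\beta_j(u)\,du .$$
This is nonincreasing and Lipschitz in $t'$, with constant $k(h)$. As $k$ has no plateau, it is strictly decreasing while it is positive. Put $f=P\circ x$. The line is covered by the countably many sets $E=x^{-1}(S)$, and as $t'\to t$ within such a set,
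$$\frac{f(t')-f(t)}{t'-t}=\sum_{j\in J}\ell_j(x(t))\left|\frac{x_j(t')-x_j(t)}{t'-t}\right|+o(1).\tag{11}$$

Suppose that $f(t_1)>f(t_2)$ with $t_1<t_2$. The same then holds for $f(t)+\eta t$ with some $\eta>0$. The first times after $t_1$ at which this function reaches the intermediate levels form an uncountable set, on which it is strictly decreasing. The intersection of that set with some $E$ is uncountable, and so has a nonisolated point. This contradicts (11). Hence $f$ is nondecreasing.

If $x(t)\notin\mathcal N$, then some $j$ has $\ell_j>0$ and $x_j>0$ near $t$. In each small interval near $t$, the Lipschitz and strictly decreasing function $x_j$ has a negative derivative at uncountably many times. One of these is nonisolated in a set $E$ containing it, and (11) shows that $f$ is not constant on the interval. $\square$

**Theorem 14.** *A nonincreasing kernel with no plateau converges in every potential game. A kernel that is not a.e. equal to a nonincreasing function on $(0,\infty)$ cycles in some three-player identical-interest game. Hence a kernel with no plateau converges in all potential games if and only if it is nonincreasing.*

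**Proof.** For the first claim, interpolate a $k$-process by $\beta$ and $x$ as in Theorem 4. The function $f=P\circ x$ is uniformly continuous. If it does not converge, choose $c\notin P(\mathcal N)$ strictly between its lower and upper limits. Consider the last visits to $c$ before visits to a fixed lower level. They give $h>0$ and $s_l\to\infty$ with $f(s_l)=c$ and $f\le c$ on $[s_l,s_l+h]$. Any limit point of $\Theta_{s_l}\beta$ then contradicts Lemma 13. So $f$ converges, and the potential is constant along every solution in $\omega(\beta)$. By Lemma 13, $\xi(\omega(\beta))\subset\mathcal N$.

For the second claim, $k$ is neither nonincreasing nor nondecreasing. There are therefore nonnegative $R_\pm\in C_c^\infty(0,\infty)$ with $\pm\int kR_\pm'>0$. These signs persist when $R_\pm$ are periodised with a large period $T=2\pi/\omega$. The function $\hat k$ is the boundary value of a nonzero bounded analytic function on a half-plane, so its zeros form a null set. We may thus require that $\hat k(n\omega)\ne0$ for all $n\in\mathbb Z$. For small $\eta>0$ and a suitable convex combination $R$ of the periodised functions,
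$$H(s)=-R(s)-\eta(1-\cos\omega s)$$
is peaked and satisfies $\int kH'=0$.

We next identify profiles of fully symmetric circular games with three players; these games have identical interests. Put $E_n(s)=e^{-in\omega s}/\hat k(n\omega)$. For integers with $a+b+c=0$, the symmetrisation of $e^{i\omega(a\theta_1+b\theta_2+c\theta_3)}$ has as its profile a nonzero multiple of $E_a+E_b+E_c$. The span of these profiles contains $E_0$, $E_n+E_{-n}$ and $E_n+E_1-E_{n+1}$, and so contains every $E_n-nE_1$. Since $\int kE_n'=-in\omega$, it contains every trigonometric polynomial $Q$ with $\int kQ'=0$. If $Q$ is real, taking real parts gives a real game.

The functionals $Q\mapsto\int kQ'$ and $Q\mapsto Q'(0)$ are linearly independent on trigonometric polynomials, because $\hat k(n\omega)$ is nonzero and tends to zero. So some profile has nonzero derivative at zero. For the same reason, $H$ can be approximated in $C^2$ by trigonometric polynomials on which both functionals vanish. A close enough approximation is a peaked profile, and Lemma 6 completes the proof. $\square$

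## 6. Examples of memory kernels

### 6.1. Power-law forgetting

For $\rho<1$, consider weakened fictitious play with beliefs
$$\sigma_n=\frac{\sum_{j=1}^n(n-j+1)^{-\rho}\beta_j}{\sum_{j=1}^nj^{-\rho}},\qquad\beta_{n+1}\in b_{\epsilon_n}(\sigma_n),\qquad\epsilon_n\to0 .\tag{12}$$

**Corollary 15.** *If $0\le\rho<1$, every process (12) converges to $\mathcal N$ in every two-player zero-sum game and every potential game. If $\rho<0$, each class contains a game in which some process (12) has no limit point in $\mathcal N$.*

**Proof.** Take $t_n=\log(n+1)$ and $k(s)=(1-\rho)e^{-s}(1-e^{-s})^{-\rho}$. Then
$$w_{n,j}=(1-\rho)(n+1)^{\rho-1}\int_{n-j}^{n-j+1}u^{-\rho}\,du ,$$
and these weights differ from those in (12) by $o(1)$ in $\ell^1$. So (12) is a $k$-process. Conversely, the responses of any $k$-process on this clock satisfy (12) after $\epsilon_n$ is increased by $o(1)$.

For $\rho\ge0$ the kernel is log-convex and strictly decreasing, so Proposition 12 and Theorem 14 apply. For $\rho<0$ it vanishes at zero and is increasing nearby, so Lemma 9, Theorem 14 and Corollary 5 apply. $\square$

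Brown's equal weights therefore lie exactly on the boundary of convergence in this family.

### 6.2. Convex and Gaussian forgetting

Every regular kernel with $k''>0$ on $[0,\infty)$ has positive index. For large $L$, Lemma 8 gives an even $\mu\ge0$ of mass less than one with $k\mathbf 1_{s>L}\le k*\mu$. Choose $c>0$ with $k''\ge ck$ on $[0,L]$. Then $c(\mu-\delta_0)$ is admissible and has negative mass. This covers kernels that are not log-convex, such as $(3+s)e^{-s}/4$.

In contrast, a regular kernel with $k(0)>0$ and $k'(0)=0$ has negative index. Take $\omega>0$ with $\operatorname{Re}\hat k(\omega)>0$, and let $g(s)=-\sin\omega s$. Then $H_g\le1$ and $H_g'(0)=\omega\operatorname{Re}\hat k(\omega)>0$. For admissible $q$, (4) and (5) give
$$0\le\int(1-H_g)(k''+k*q)=q(\mathbb R)-k(0)H_g'(0).$$
Thus the kernel $2\pi^{-1/2}e^{-s^2}$ converges in every potential game, but cycles in some zero-sum game.

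### 6.3. A sliding window

The plateau condition in Theorem 14 cannot be dropped. Let $k=\mathbf 1_{(0,1)}$, which on the clock $t_n=\sqrt n$ averages approximately the last $2\sqrt n$ observations. Two players choose actions in $\mathbb Z/5\mathbb Z$. Both receive $-1$ if their actions differ by $\pm1$, and both receive zero otherwise.

Let both play $j$ during $(j/3,(j+1)/3)$. At time $u/3$, with $0\le u\le1$, the actions $0,-1,-2,-3,-4$ have weights and expected rewards
$$\tfrac13(u,\,1,\,1,\,1-u,\,0)\qquad\text{and}\qquad-\tfrac13(1,\,1+u,\,2-u,\,1,\,1).$$
The action being played is a best response, while at least one of $-1$ and $-2$ is not. Hence this nonincreasing kernel cycles in a $5\times5$ identical-interest game.
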